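# Beckmann Transport on an Exponential Clock: From Liouville's Formula to Endpoint Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the transport theorem of Lee et al. (2026): an autonomous flow whose current has divergence $\mu_0-\mu_1$ and points toward a singular target carries $\mu_0$ onto $\mu_1$. After the current is divided by the source density, its flow expands $\mu_0$ at the constant rate one. A single change of variables then yields both the existence of the endpoints and their law, with no flow tubes, surface integrals, or limits at the target. The argument covers the flow matching, weighted Beckmann, and Coulomb constructions, and it weakens the orientation hypothesis. It also identifies the weight as the occupation density of the autonomous flow, so the mean hitting time equals the mass of the weight.

## 1 Introduction

Flow matching (FM) generates samples by integrating a drift that depends on time (Lipman et al., 2023; Albergo and Vanden-Eijnden, 2023; Liu et al., 2023). The Beckmann Transport Models (BTM) of Lee et al. (2026) use an autonomous equation $\dot X_t=b(X_t)$ instead, and stop it on the manifold $M_1$ that supports the data. The drift is a quotient $b=j/\nu$ of a current and a positive weight, where $\nabla\cdot j=\mu_0-\mu_1$.

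The main theorem of that work states that the endpoint of a trajectory started from $\mu_0=\rho_0\,dx$ has law $\mu_1$. Its proof builds flow-tube coordinates over hypersurfaces, excludes escape and trapping by separate arguments, and uses a cone condition to make trajectories converge. It then computes the first-hit distribution on the boundary of a tube around $M_1$ and shrinks the tube. This suggests a question: *can the endpoint law be read directly from the divergence equation?*

It can, once time is measured on the right clock. The field $v=j/\rho_0$ has the same flow lines as $b$, and away from $M_1$ it satisfies $\nabla\cdot(\rho_0v)=\rho_0$. Its flow $Z_u$ therefore obeys
$$
\rho_0(Z_u)\det DZ_u=e^u\rho_0 .
$$
We derive the whole theorem from this identity, using Fubini's theorem and the fundamental theorem of calculus.

Our **main contributions** are:

- We prove the weighted Beckmann transport theorem (Theorem 1) and the general flux-balance theorem behind it (Theorem 2), which are Theorems 1 and 4 of Lee et al. The complete argument, in Appendix A.1, takes about a page and uses only textbook facts about ODEs.
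- We obtain stronger conclusions from weaker hypotheses. A sign condition replaces the cone condition, $\nu$ is the occupation density of the flow, and the hitting time in Theorem 1 is almost surely finite.
- We recover the FM and Coulomb transports (Propositions 1 and 2, numbered as in Lee et al.). One kernel inequality replaces the asymptotic expansions previously used for them.

### 1.1 Related work

**Autonomous generative flows.** Wang and Du (2025) proposed Equilibrium Matching, which learns a time-independent drift. The exact transport statements, and the observation that the three constructions follow from one general theorem, are due to Lee et al. (2026). Unneberg et al. (2026) build on these statements, and Lin et al. (2026) derive an infinite-horizon version from them by a change of time. We know of no other proof of the BTM theorem.

**Gravitational allocation.** Our closest precedent is the use of Liouville's formula for fields of constant divergence with point sinks (Nazarov et al., 2007; Chatterjee et al., 2010; Holden et al., 2017). For the gravitational field of finitely many points on a sphere, Holden et al. (2017, Lemma 12 and equation (1.8)) show that the hitting time is exponential and that the mean path length is proportional to the integral of the force. Our identities (10) and (11) are weighted forms of theirs. In their setting every trajectory exists for all negative times, and basin masses are computed by expanding the field at each sink. Here backward existence has to be proved, and a test function replaces the expansion. This is what permits general currents and non-atomic targets.

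**Relationship with optimal transport.** The field $v$ comes from the construction of Dacorogna and Moser (1990). Their velocity $j/((1-s)\rho_0+s\rho_1)$ reduces to $v/(1-s)$ away from a singular target, and $u=-\log(1-s)$ makes it autonomous. Santambrogio (2013) computes the traffic intensity of that construction for regular densities, then recovers the decomposition theorem of Smirnov (1994) by mollification and compactness on path space. We need neither such a decomposition nor the superposition principle. We do borrow two standard devices: excluding blow-up by integrating the speed (Ambrosio et al., 2008, Proposition 8.1.8), and testing an occupation measure against derivatives along the flow (Lasserre et al., 2008).

## 2 Autonomous transports and their occupation densities

Write $\Omega=\mathbb R^d\setminus M_1$ and $r(x)=\operatorname{dist}(x,M_1)$. For $b\in C^1(\Omega;\mathbb R^d)$, let $X_t(x_0)$, $0\le t<\tau(x_0)$, be the maximal forward solution in $\Omega$ of
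$$
\dot X_t=b(X_t),\qquad X_0=x_0. \tag{1}
$$
In all expectations, $x_0\sim\mu_0$ and $x_1\sim\mu_1$ are independent. For a locally integrable current $j$, the **divergence condition** $\nabla\cdot j=\mu_0-\mu_1$ means
$$
\int j\cdot\nabla\zeta\,dx=\int\zeta\,d\mu_1-\int\zeta\,d\mu_0
\qquad\text{for all }\zeta\in C_c^\infty(\mathbb R^d). \tag{2}
$$

We say that $b$ *transports $\mu_0$ to $\mu_1$* if the limit $T(x_0)=\lim_{t\uparrow\tau(x_0)}X_t(x_0)$ exists and lies in $M_1$ for $\mu_0$-almost every $x_0$, and $T_\sharp\mu_0=\mu_1$. We say that the flow has *occupation density $\nu$* if
$$
\mathbb E\int_0^{\tau}f(X_t)\,dt=\int f\nu\,dx
\qquad\text{for all Borel }f\ge0. \tag{3}
$$

### 2.1 Autonomous flow matching

> **Assumption 1 (Source and target).** The law $\mu_0$ has a strictly positive Schwartz density $\rho_0$. The set $M_1\subset\mathbb R^d$ is a compact embedded $C^3$ manifold without boundary, of dimension $k$ and codimension $q=d-k\ge2$. The law $\mu_1$ has a strictly positive $C^1$ density with respect to volume on $M_1$.

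> **Assumption 2 (Straight interpolant).** $I_s=\alpha_sx_0+(1-\alpha_s)x_1$, where $\alpha\in C^1([0,1])$, $\alpha_0=1$, $\alpha_1=0$, and $\dot\alpha_s<0$ for $s<1$.

These are the assumptions of Lee et al., without their power-law condition on $\dot\alpha_s$ near $s=1$. The autonomous FM drift is
$$
b=\operatorname*{arg\,min}_{\widehat b:\mathbb R^d\to\mathbb R^d}\ \mathbb E\int_0^1|\widehat b(I_s)-\dot I_s|^2\,ds, \tag{4}
$$
taken in its version that is continuous on $\Omega$. Its weight $\nu$ is the density of $I_s$ when $s$ is uniform on $[0,1]$.

> **Proposition 1 (FM transport).** Under Assumptions 1–2, the drift (4) transports $\mu_0$ to $\mu_1$ with occupation density $\nu$. In particular $\mathbb E\tau=1$, so the hitting time is almost surely finite.

*Proof sketch.* The current $j=\nu b$ is integrable, satisfies (2), and points toward $M_1$ nearby. Let $Z_u$ be the flow of $v=j/\rho_0$, with forward lifetime $\sigma_+$. Run backward, a trajectory cannot reach $M_1$, because of the orientation. Almost surely it cannot reach infinity in finite time either, because $j\in L^1$. Hence $Z_u$ maps $\{\sigma_+>u\}$ onto a set of full measure, while multiplying mass by $e^u$.

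It follows that a particle survives to time $u$ with probability $e^{-u}$, and that the survivors again have law $\mu_0$. Therefore
$$
\mathbb E[\zeta(T)-\zeta(x_0)]=\int_0^\infty e^{-u}\,du\int v\cdot\nabla\zeta\,d\mu_0=\int j\cdot\nabla\zeta\,dx ,
$$
and (2) gives $T_\sharp\mu_0=\mu_1$. Appendix A contains the complete proof. ∎

*Remark 1 (The three clocks).* The interpolant arrives at $s=1$. The flow of $v$ arrives at an exponential time of mean one. The flow of $b$ arrives at a time whose law may depend on the schedule $\alpha$, but whose mean is one for every schedule.

### 2.2 Weighted Beckmann currents

For a positive weight $\nu$ of finite mass, let $\mathcal J_\nu$ be the set of currents that satisfy (2) and have finite energy $\int|j|^2/\nu\,dx$. When this set is nonempty, the weighted Beckmann current $j_\nu$ is its element of least energy. Below, $r_0>0$ is small enough that $r$ is $C^1$ on $\{0<r<r_0\}$.

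> **Theorem 1 (Weighted Beckmann transport).** Under Assumption 1, let $\nu\in C^1(\Omega)$ be strictly positive and integrable. Let $j$ be any element of $\mathcal J_\nu$, for instance $j_\nu$. Suppose that $b=j/\nu\in C^1(\Omega)$ and that, for some $r_0$,
> $$
> j\cdot\nabla r\le0\qquad\text{on }\{0<r<r_0\}. \tag{5}
> $$
> Then $b$ transports $\mu_0$ to $\mu_1$ with occupation density $\nu$. In particular $\mathbb E\tau=\int\nu\,dx<\infty$.

*Proof sketch.* Cauchy–Schwarz gives $j\in L^1$, so the argument sketched for Proposition 1 applies. Returning to the clock of $b$ multiplies the time spent at $x$ by $\nu(x)/\rho_0(x)$, which gives (3). The complete proof is in Appendix A.1. ∎

*Remark 2 (Comparison with the original statement).* Lee et al. take $j=j_\nu$, assume $j\cdot\nabla r\le-\kappa|j|<0$ in place of (5), and allow $\tau=\infty$. Theorem 1 contains their statement and shows that infinite hitting times have probability zero.

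The choice $\nu\equiv1$ has infinite mass, but the same method covers it.

> **Proposition 2 (Coulomb transport).** Under Assumption 1, let $b=G*(\mu_0-\mu_1)$, where $G(z)=z/(\omega_d|z|^d)$ and $\omega_d$ is the area of the unit sphere. Then $b$ transports $\mu_0$ to $\mu_1$ with occupation density $1$, and $\tau<\infty$ almost surely.

The proof is in Appendix B.

### 2.3 Consequences for Beckmann's transportation problem

Taking $f=|b|$ and $f=|b|^2$ in (3) gives
$$
\mathbb E\int_0^\tau|\dot X_t|\,dt=\int|j|\,dx,
\qquad
\mathbb E\int_0^\tau|\dot X_t|^2\,dt=\int\frac{|j|^2}{\nu}\,dx. \tag{6}
$$
Thus the cost of a current in the problem of Beckmann (1952) is the mean length of its trajectories, and its weighted energy is their mean action.

Lee et al. (2026, Section 2.3) remark that $\nu$ differs from the occupation density of the autonomous flow. By (3), the two agree when the flow is stopped on arrival. Their caution about $W_2$ bounds remains appropriate, because $\tau$ is random: what Cauchy–Schwarz gives from (6) is $\mathbb E\big[|T-x_0|^2/\tau\big]\le\int|j|^2/\nu\,dx$.

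## 3 Concluding remarks

On the clock of $j/\rho_0$, the BTM theorem reduces to one change of variables. That identity gives finite length, arrival, the endpoint law, and the occupation density. The geometry of the target serves only to check that no trajectory comes out of it.

**Open directions.** Theorem 2 below allows any closed null set as the target. Extending Proposition 1 to compact stratified or fractal supports therefore reduces to showing that they emit no trajectories of the FM current. It would also be useful to know whether the identity $\mathbb E\tau=1$ is an informative diagnostic for learned drifts.

## A Proofs for autonomous transport

### A.1 The general theorem and the weighted Beckmann case

**Facts about flows.** We use the following standard results (Hartman, 2002, Chapters II and V). Let $v$ be a $C^1$ field on an open set $\Omega\subset\mathbb R^d$.

- Each $x\in\Omega$ has a unique maximal trajectory $Z_u(x)$, defined for $\sigma_-(x)<u<\sigma_+(x)$, with $Z_0(x)=x$. At a finite end of this interval, the trajectory cannot converge to a point of $\Omega$.
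- The map $(u,x)\mapsto Z_u(x)$ is $C^1$ on its open domain. With $D_u=\{x:\sigma_-(x)<u<\sigma_+(x)\}$, the map $Z_u:D_u\to D_{-u}$ is a diffeomorphism.
- Liouville's formula holds: $\partial_u\det DZ_u=(\nabla\cdot v)(Z_u)\det DZ_u$.

> **Theorem 2 (Transport from the divergence condition).** Let $\mu_0$ be a probability measure with a strictly positive $C^1$ density $\rho_0$, and let $\mu_1$ be a probability measure on a closed Lebesgue-null set $M_1$. Let $\nu,b\in C^1(\Omega)$ with $\nu>0$, and let $j=\nu b\in L^1_{\rm loc}(\mathbb R^d)$ satisfy (2). Assume that:
>
> **(a)** no trajectory of $b$, followed backward, converges to a point of $M_1$;
>
> **(b)** $j\in L^1(\mathbb R^d)$ or, more generally,
> $$
> \liminf_{R\to\infty}\frac1R\int_{R<|x|<2R}|j|\,dx=0. \tag{7}
> $$
>
> Then $b$ transports $\mu_0$ to $\mu_1$ with occupation density $\nu$, and almost every forward trajectory has finite length. If $\nu\in L^1_{\rm loc}(\mathbb R^d)$, then $\tau<\infty$ almost surely.

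Condition (5) implies (a). Indeed, under (5) the distance $r$ cannot decrease along a backward trajectory while $0<r<r_0$, so it cannot tend to zero. Theorem 2 therefore contains Theorem 4 of Lee et al., in every positive codimension. Their travel-time formula $\tau=\int d\ell/|b|$ is the substitution $d\ell=|b|\,dt$ along a nonconstant trajectory.

*Proof.* Let $Z_u$ be the flow of $v=j/\rho_0$ on $\Omega$. Since $v$ is a positive multiple of $b$, the two fields have the same oriented trajectories, and (a) holds for $v$. We first assume $j\in L^1$.

*Step 1: Change of variables.* On $\Omega$, condition (2) reads $\nabla\cdot(\rho_0v)=\rho_0$. By Liouville's formula,
$$
\partial_u\big[\rho_0(Z_u)\det DZ_u\big]
=\big(\nabla\cdot(\rho_0v)\big)(Z_u)\det DZ_u
=\rho_0(Z_u)\det DZ_u .
$$
Hence $\rho_0(Z_u)\det DZ_u=e^u\rho_0$ on $D_u$. Changing variables gives, for every $u\in\mathbb R$ and every Borel $g\ge0$,
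$$
\int_{D_u}g(Z_u)\,d\mu_0=e^{-u}\int_{D_{-u}}g\,d\mu_0. \tag{8}
$$

*Step 2: A trajectory can only stop on the target.* For $n\in\mathbb N$, put $J_n=(\sigma_-,\sigma_+)\cap(-n,\infty)$. Integrating (8) over $u>-n$ gives, by Tonelli's theorem,
$$
\mathbb E\int_{J_n}g(Z_u)\,du\le e^n\int g\,d\mu_0. \tag{9}
$$
Take $g=|v|$, for which $\int g\,d\mu_0=\int|j|\,dx<\infty$. Then almost every trajectory has finite length on every $J_n$. Such a trajectory converges at each finite end of $(\sigma_-,\sigma_+)$, and by maximality the limit lies in $M_1$. At the left end this contradicts (a), so $\sigma_-=-\infty$ almost surely.

*Step 3: The endpoint and its law.* By Step 2, $\mu_0(D_{-u})=1$ for $u\ge0$. So (8) becomes
$$
\int_{\{\sigma_+>u\}}g(Z_u)\,d\mu_0=e^{-u}\int g\,d\mu_0\qquad(u\ge0). \tag{10}
$$
With $g=1$, this says that $\sigma_+$ is exponentially distributed, hence almost surely finite. By Step 2, the limit $T=\lim_{u\uparrow\sigma_+}Z_u\in M_1$ exists almost surely. It is measurable as the limit of $Z_{(1-1/n)\sigma_+}$. Integrating (10) over $u>0$ gives
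$$
\mathbb E\int_0^{\sigma_+}g(Z_u)\,du=\int g\,d\mu_0 \tag{11}
$$
for $g\ge0$, and hence for $g\in L^1(\mu_0)$.

Let $\zeta\in C_c^\infty(\mathbb R^d)$ and take $g=v\cdot\nabla\zeta$. This lies in $L^1(\mu_0)$ because $j$ is locally integrable. Since $g(Z_u)=\frac{d}{du}\zeta(Z_u)$, equations (11) and (2) give
$$
\mathbb E\,\zeta(T)-\int\zeta\,d\mu_0=\int j\cdot\nabla\zeta\,dx=\int\zeta\,d\mu_1-\int\zeta\,d\mu_0 .
$$
Thus $T_\sharp\mu_0=\mu_1$.

*Step 4: The original clock.* Set $t(u)=\int_0^u(\nu/\rho_0)(Z_w)\,dw$. Then $X_{t(u)}=Z_u$ and $\tau=t(\sigma_+)$, so $X$ has the same endpoint $T$. Taking $g=f\nu/\rho_0$ in (11) gives (3). If $\nu$ is locally integrable, (3) shows that almost every trajectory spends finite time in each ball. A forward trajectory of finite length stays in one ball, so $\tau<\infty$.

This completes the proof for $j\in L^1$, which is the only case needed for Theorem 1 and Proposition 1.

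*Currents of infinite mass.* Global integrability was used only to obtain finite length on $J_n$. Under (7), choose $R_m\to\infty$ such that the annuli $A_m=\{R_m<|x|<2R_m\}$ satisfy $\sum_mR_m^{-1}\int_{A_m}|j|\,dx<\infty$. Apply (9) to
$$
g=|v|\sum_mR_m^{-1}\mathbf 1_{A_m}\in L^1(\mu_0).
$$
A trajectory that is unbounded on $J_n$ crosses infinitely many $A_m$, and each crossing adds at least $1$ to $\int_{J_n}g(Z_u)\,du$. So almost every trajectory is bounded on $J_n$. Now (9) with $g=|v|\mathbf 1_{\{|x|<N\}}$, $N\in\mathbb N$, shows that its length on $J_n$ is almost surely finite. The rest of the proof is unchanged. ∎

*Proof of Theorem 1.* Condition (5) gives (a). Condition (b) holds because
$$
\Big(\int|j|\,dx\Big)^2\le\int\nu\,dx\int\frac{|j|^2}{\nu}\,dx<\infty .
$$
Apply Theorem 2, and take $f=1$ in (3). ∎

### A.2 The flow matching case

For the FM and Coulomb currents, the orientation (5) has to be verified. The following inequality handles both. Below, $c$ and $C$ denote positive constants that do not depend on $x$ or $y$.

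> **Lemma 1 (Inward kernels).** Under Assumption 1, let $K$ be measurable, with $c\le|x-y|^dK(x,y)\le C$ whenever $y\in M_1$ and $0<r(x)\le1$. Set $F(x)=\int(y-x)K(x,y)\,\mu_1(dy)$. Then $F(x)\cdot\nabla r(x)\to-\infty$ uniformly as $r(x)\to0$.

*Proof.* By the tubular neighborhood theorem, there is $\delta\in(0,1/2)$ with the following property. Every $x$ with $0<r=r(x)<\delta$ has the form $p+r\xi$, where $p\in M_1$ and $\xi=\nabla r(x)$ is a unit normal, and the open ball $B(p+\delta\xi,\delta)$ misses $M_1$. Also, since $\mu_1$ has a continuous positive density on a compact $k$-manifold, $\mu_1(B(p,h))\le Ch^k$ for all $h>0$, and $\mu_1(B(p,h))\ge ch^k$ for $h\le1$.

Let $y\in M_1$. Expanding $|y-p-\delta\xi|^2\ge\delta^2$ gives $(y-p)\cdot\xi\le|y-p|^2/(2\delta)$. Since $|y-p|\le|x-y|+r\le2|x-y|$, we obtain
$$
(y-x)\cdot\xi\le\frac2\delta|x-y|^2-r .
$$
Multiplying by $K$ and integrating,
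$$
F(x)\cdot\xi\le C\int|x-y|^{2-d}\,\mu_1(dy)-c\,r\int|x-y|^{-d}\,\mu_1(dy).
$$
Restricting the second integral to $B(p,r)$, where $|x-y|\le2r$, shows that it is at least $cr^{-q}$.

Split the first integral over the shells $\{h\le|x-y|<2h\}$ with $h=r,2r,4r,\dots$. At most $C\log(1/r)$ of them meet $M_1$. Each lies in $B(p,3h)$ and so contributes at most $Ch^{2-q}$, which is at most $Cr^{2-q}$ because $q\ge2$. Therefore
$$
F(x)\cdot\xi\le r^{1-q}\big(Cr\log(1/r)-c\big)\longrightarrow-\infty. \qquad\blacksquare
$$

*Proof of Proposition 1.*

*Step 1: The current.* We compute $\nu$ and $j$ as Lee et al. do. Given $x_1=y$ and $\alpha_s=a>0$, the interpolant has density $p_a(x,y)=a^{-d}\rho_0\big(y+(x-y)/a\big)$, and its velocity at $I_s=x$ is $\dot\alpha_s(x-y)/a$. The minimizer of (4) is the conditional mean of $\dot I_s$ given $I_s$, with $s$ uniform. Hence $b=j/\nu$, where, after substituting $a=\alpha_s$ in $j$,
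$$
\nu(x)=\int_0^1\!\!\int p_{\alpha_s}(x,y)\,\mu_1(dy)\,ds,\qquad
j(x)=\int(y-x)K(x,y)\,\mu_1(dy),\qquad
K=\int_0^1p_a\,\frac{da}a .
$$
For $x$ in a compact subset of $\Omega$ and $y\in M_1$, the argument of $\rho_0$ has norm at least $c/a-C$. Since $\rho_0$ is Schwartz, $p_a/a$ and each of its $x$-derivatives are bounded there, uniformly in $a$ and $y$. So $\nu$ and $j$ are smooth on $\Omega$.

Moreover $\nu>0$, $\int\nu\,dx=1$, and $\int|j|\,dx\le\mathbb E\int_0^1|\dot I_s|\,ds=\mathbb E|x_1-x_0|<\infty$. Finally, (2) holds because
$$
\int j\cdot\nabla\zeta\,dx=\mathbb E\int_0^1\nabla\zeta(I_s)\cdot\dot I_s\,ds=\mathbb E[\zeta(x_1)-\zeta(x_0)].
$$

*Step 2: Orientation.* With $\theta=(x-y)/|x-y|$, the substitution $w=|x-y|/a$ gives
$$
|x-y|^dK(x,y)=\int_{|x-y|}^\infty w^{d-1}\rho_0(y+w\theta)\,dw .
$$
This is bounded above, uniformly for $y\in M_1$, by the decay of $\rho_0$. If $r(x)\le1$, then $|x-y|\le L:=1+\operatorname{diam}M_1$. The range $L\le w\le L+1$ then gives a uniform positive lower bound, since $\rho_0$ is continuous and positive. Lemma 1 yields (5), and hence (a). Apply Theorem 2, and take $f=1$ in (3). ∎

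## B The Coulomb field

*Proof of Proposition 2.* We apply Theorem 2 with $\nu\equiv1$ and $j=b$.

The kernel $G$ is the sum of an integrable function and a bounded one. Hence $G*\rho_0$ is smooth and bounded, and $G*\mu_1$ is locally integrable. The latter is also smooth on $\Omega$. The identity $\nabla\cdot G=\delta_0$ gives (2).

The field $-G*\mu_1$ is the field $F$ of Lemma 1 with $K=|x-y|^{-d}/\omega_d$. Adding the bounded field $G*\rho_0$ does not affect the limit $-\infty$. So (5) holds, and hence (a).

Since $G$ is homogeneous of degree $1-d$, the substitution $x=Rz$ gives
$$
\frac1R\int_{R<|x|<2R}|b|\,dx\le\mathbb E\int_{|z|<2}\big|G(z-x_0/R)-G(z-x_1/R)\big|\,dz .
$$
The inner integral is bounded uniformly in $x_0$, $x_1$ and $R$, by the decomposition of $G$ above. For fixed $x_0$ and $x_1$ it tends to zero as $R\to\infty$, by continuity of translation in $L^1_{\rm loc}$. Bounded convergence gives (7).

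Theorem 2 therefore applies, and $\tau<\infty$ almost surely because $\nu\equiv1$ is locally integrable. ∎
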